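# DATA VOLUME AND POWER OF MULTIPLE TESTS UNDER ARBITRARILY DEPENDENT NOISE: A MINIMAX THEOREM AND A FOURTH-POWER LAW FOR SMALL SHIFTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider $N$ nulls, each false independently with known probability $a$, where a false null alters the noise of its unit by a known random mechanism. The noise has known marginals and is independent of which nulls are false, but its dependence across units is arbitrary. We show that, up to an explicit finite-sample slack, the best performance that can be guaranteed is the value of a Neyman–Pearson problem in which the expectation is replaced by a lower-tail average. A randomized rule that treats each null separately attains this value, and in the worst case knowing the dependence does not help. We solve the problem asymptotically when $a$ is fixed, the effects are bounded random shifts of order $\delta\to0$ in a smooth location family, and the number $k$ of replications per null satisfies $\delta^{-1}\ll k\ll\delta^{-2}$. In this case, (1) if $N_*$ independent nulls are needed for a trustworthy finding, then $N_*^{4+o(1)}$ nulls are necessary and sufficient under arbitrary dependence, and power obeys the same fourth-power law, and (2) one procedure, which adds artificial effects to the data, controls the false discovery proportion for every noise vector and attains both the exponent 4 in the worst case and the exponent 1 under independence.

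## 1 Introduction

When effects are small and each experimental unit can be measured only a limited number of times, trustworthy findings come from the few units whose data happen to be extreme. Chi (2008) asked how much data this takes. Let $N$ be the number of nulls, $k$ the number of replications per null and $V=kN$ the data volume. His conditional version of the positive false discovery rate criterion amounts to

$$
\mathbb P\Big(\min_{i\le N}\mathbb P(H_i\text{ is true}\mid \boldsymbol X)\le\alpha\Big)\ge p, \tag{1.1}
$$

where $\boldsymbol X$ denotes all the data and $\alpha,p\in(0,1)$ are given. Let $a$ be the fraction of false nulls, $\delta$ the effect size, $I$ the Fisher information and $Q_\alpha=(1/a-1)(1/\alpha-1)$. For independent units and suitable ranges of $k=o(\delta^{-2})$, he obtained sharp asymptotics for the smallest number $N_*$ of nulls that meets (1.1). They imply

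$$
\ln N_*\sim\frac{(\ln Q_\alpha)^2}{2kI\delta^2},
$$

and the power of posterior thresholding is of order $1/N_*$.

Independence is what makes the extreme values appear in this calculation. Dependent noise with the same marginals may have no extreme values at all in a typical data set, however large $N$ is. This raises two questions. Is any finite volume enough for (1.1) to hold under every dependence, and if so, how large must it be? And how much power can be guaranteed, by what procedure?

We answer both when the marginal noise distribution, the fraction $a$ and the mechanism producing the effects are known, and the false nulls are chosen independently of the noise. As in Chi's work, this is an ideal case. A general theorem reduces both questions to one variational quantity. For small bounded shifts in a smooth location family, with $a$ fixed and $\delta^{-1}\ll k\ll\delta^{-2}$, it gives $N_*^{4+o(1)}$ as the minimum number of nulls. On the logarithmic scale, arbitrary dependence thus costs as much as discarding three quarters of the replications.

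Work on arbitrary dependence has mostly concerned validity (Benjamini and Yekutieli 2001; Wang and Ramdas 2022; see Lei 2026 for worst cases under Gaussian dependence). Optimal procedures are available for specified joint models (Sun and Cai 2009; Heller and Rosset 2021). Detection and power have been studied for particular Gaussian structures, where known correlation often helps (Hall and Jin 2008, 2010; Rabinovich, Jordan and Wainwright 2020). We know of no earlier determination of the discoveries that can be guaranteed over all joint distributions with given marginals. The closest viewpoint is that of Efron (2007) and Sun and Stephens (2018), who describe dependent noise through a random empirical distribution. Our least favorable distributions have that form.

Several ideas come from elsewhere. Least favorable distributions go back to robust testing (Huber and Strassen 1973). Bounding a quantile of a dependent sum by a tail average is standard in risk aggregation (Puccetti and Rüschendorf 2014). Hiding a shift behind truncated exponential tails, and iterating a likelihood ratio bound, are familiar in differential privacy (Hardt and Talwar 2010; Geng et al. 2020). Our adaptive procedure uses a sign symmetry like that of knockoffs (Barber and Candès 2015). It treats the noise as a fixed sequence seen through a known channel, as in universal denoising (Weissman et al. 2005), and resembles the injection of artificial sources in astronomy.

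Section 2 sets up the model and defines the central quantity. Section 3.1 gives the general theorems and Section 3.2 the fourth-power law. Section 3.3 gives finer results for shifts of known size, including normal means and Gamma scales. Section 3.4 treats adaptation to the dependence. Section 4 contains remarks, and all proofs are in the Appendix.

## 2 Preliminaries

Let $P_0$ be a probability measure and $K$ a Markov kernel on a standard Borel space $\Omega$. A point of $\Omega$ holds all the replications for one null. Let $\eta_i=\mathbf 1\{H_i\text{ is false}\}$. The model is

$$
\begin{gathered}
Z_i\sim P_0\ \text{ for each } i, \text{ the joint distribution being arbitrary};\\
\eta_1,\dots,\eta_N\ \text{ are i.i.d. Bernoulli}(a)\text{ and independent of }\boldsymbol Z;\\
\text{given }(\boldsymbol Z,\boldsymbol\eta),\text{ the }X_i\text{ are independent, with}\\
X_i=Z_i\ \text{ if }\eta_i=0,\qquad X_i\sim K(Z_i,\cdot)\ \text{ if }\eta_i=1.
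\end{gathered}\tag{2.1}
$$

We call the joint distribution of $\boldsymbol Z=(Z_1,\dots,Z_N)$ a *dependence*. Under every dependence, $X_i$ follows $P_0$ when $H_i$ is true and $P_a=P_0K$ when it is false. Let $N_*$ be the smallest $N$ for which (1.1) holds under independence, and $N_\dagger$ the smallest $N$ for which it holds under every dependence. The corresponding volumes are $kN_*$ and $kN_\dagger$. The posterior in (1.1) is computed from the actual dependence, so lower bounds on $N_\dagger$ apply even to a statistician who knows it.

Procedures may be randomized. Let $R$, $R_0$ and $R_a$ count the rejected nulls, the rejected true nulls and the rejected false nulls. Define the *surplus*

$$
S_\alpha=\alpha R-R_0 .
$$

It is positive exactly when $R>0$ and $R_0/R<\alpha$. Its expectation is maximized by rejecting the nulls whose posterior probability is at most $\alpha$, which is Chi's thresholding procedure.

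For measurable $h:\Omega\to[0,1]$, let $d_h$ be the procedure that rejects each $H_i$ with probability $h(X_i)$, using independent randomizations. For this procedure,

$$
E[S_\alpha\mid\boldsymbol Z]=\sum_{i=1}^N w_{\alpha,h}(Z_i),\qquad w_{\alpha,h}=\alpha a\,(Kh-Q_\alpha h),\qquad |w_{\alpha,h}|\le 1. \tag{2.2}
$$

For $0\le p<1$, let $\mathcal P_p$ be the set of probability measures $\nu\le P_0/(1-p)$. The central quantity is

$$
s(\alpha,p)=\max_{0\le h\le1}\ \min_{\nu\in\mathcal P_p}\int w_{\alpha,h}\,d\nu . \tag{2.3}
$$

The inner minimum is the average of the lowest fraction $1-p$ of the values of $w_{\alpha,h}(Z_1)$. Since $\mathcal P_0=\{P_0\}$, the case $p=0$ is the usual Neyman–Pearson problem, which governs independent noise.

Let $\pi_\nu(x)$ be the posterior probability that a null is true, given its own observation $x$, when its noise follows $\nu$. Then

$$
s(\alpha,p)=\min_{\nu\in\mathcal P_p}E_\nu\big(\alpha-\pi_\nu(X_1)\big)_+
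=\alpha a\min_{\nu\in\mathcal P_p}\big\|(\nu K-Q_\alpha\nu)_+\big\|, \tag{2.4}
$$

where $\|\cdot\|$ is total mass; see Section A.1. In particular, $s$ is nondecreasing and 1-Lipschitz in $\alpha$.

Following Chi, we define power by letting $N\to\infty$ with the model fixed. Under independence, the thresholding procedure has $\mathrm{power}_*=P_a(\pi_{P_0}\le\alpha)$. The *guaranteed power*, denoted $\mathrm{power}_\dagger$, is the supremum of the numbers $\rho$ such that, for all large $N$, some procedure satisfies

$$
\mathbb P(R_0\le\alpha R,\ R_a\ge\rho aN)\ge p\quad\text{under every dependence.}
$$

## 3 Statement of main results

### 3.1 Data volume for general multiple tests

In this subsection $P_0$, $K$ and $N$ are arbitrary, $a,\alpha,p\in(0,1)$, and $0<\epsilon<\min\{\alpha,(1-\alpha)/2\}$.

**Theorem 3.1.** *Under model (2.1), the following hold.*

*(a) There is a function $h$ such that, under every dependence and for all $y>0$, the procedure $d_h$ satisfies*

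$$
\mathbb P\big(S_\alpha\ge Ns(\alpha-\epsilon,p)-y\big)\ge p-e^{-\epsilon y}.
$$

*(b) There is an exchangeable dependence under which every procedure, including one designed for that dependence, satisfies for all $y>0$*

$$
\mathbb P\big(S_\alpha> Ns(\alpha+\epsilon,p)+y\big)\le p+e^{-\epsilon y}.
$$

Take $\epsilon=N^{-1/2}$ and $y=N^{1/2}\ln N$. Then the largest surplus that can be guaranteed with probability $p$ is $Ns(\alpha,p)+O(N^{1/2}\ln N)$, up to an error $1/N$ in the probability. Thus a rule that never compares different units is asymptotically minimax.

The same quantity determines the data volume.

**Theorem 3.2.** *Under model (2.1), the following hold.*

*(a) Criterion (1.1) holds under every dependence if*

$$
N\ge\frac{1}{\epsilon\, s(\alpha-\epsilon,p)}\ln\frac1{1-p}.
$$

*(b) If $P_0$ and $P_a$ have no atoms, there is an exchangeable dependence under which the left side of (1.1) is at most*

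$$
p+\frac N\epsilon\Big[s(\alpha+2\epsilon,p)+p\,a^{N-1}\Big].
$$

### 3.2 Multiple tests on small shifts

Let $\Omega=\mathbb R^k$ and let $P_0$ have density $F(z)=\prod_{j\le k}f(z_j)$. Suppose

$$
X_{ij}=Z_{ij}+\delta\,\eta_i\,\xi_i,\qquad j=1,\dots,k, \tag{3.1}
$$

where the $\xi_i$ are i.i.d. copies of a variable $\xi$, independent of everything else. The effects may vary in both size and sign.

**Assumptions.**

1. The quantities $a,\alpha,p,f$ and the distribution of $\xi$ are fixed, with $a+\alpha<1$, $|\xi|\le1$ and $\mathbb P(\xi=0)<1$.
2. The density $f$ is positive and twice continuously differentiable. With $\psi=-f'/f$ and $Z\sim f$, there is $r>0$ such that
$$E\exp\Big\{r|\psi(Z)|+r\sup_{|t|\le r}|\psi'(Z+t)|\Big\}<\infty .$$
3. $\delta\downarrow0$ and $k\delta^2\to0$. Unless $f$ is normal, also $k\delta\to\infty$.

Assumption 1 gives $Q_\alpha>1$. Assumption 2 holds for the normal, logistic and Student densities. It also holds for the logarithm of a Gamma variable, so tests on Gamma scales are included. Integration by parts gives $E\psi(Z)=0$ and $E\psi'(Z)=E\psi(Z)^2=I\in(0,\infty)$.

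Put

$$
M(x)=Ee^{x\xi},\qquad x_*=\min\{|x|:M(x)\ge Q_\alpha\},\qquad \mu=\delta\sqrt{kI},\qquad \lambda=x_*/\mu .
$$

Reflecting the data if necessary, we take $M(x_*)=Q_\alpha$. If $\xi\equiv1$, then $x_*=\ln Q_\alpha$. The standardized score is $T(z)=(kI)^{-1/2}\sum_j\psi(z_j)$.

**Theorem 3.3.** *Under Assumptions 1–3,*

$$
\ln s(\alpha,0)\sim-\lambda^2/2,\qquad \ln s(\alpha,p)\sim-2\lambda^2 . \tag{3.2}
$$

*Moreover, $\ln N_*\sim-\ln\mathrm{power}_*\sim\lambda^2/2$, and*

$$
N_\dagger=N_*^{\,4+o(1)},\qquad \mathrm{power}_\dagger=\mathrm{power}_*^{\,4+o(1)} .
$$

The exponent does not depend on $f$, $\xi$, $a$, $\alpha$ or $p$. Its origin can be described informally as follows. On the scale of $T$, a false null can be recognized only where the logarithm of the realized noise density falls with slope at least $\lambda$. The normal density reaches that slope at $t=\lambda$, where its height is about $e^{-\lambda^2/2}$. Dependence can replace it by any density lying essentially below it. The curve $e^{-\lambda t}$ lies below $e^{-t^2/2}$ until $t=2\lambda$, where its height is $e^{-2\lambda^2}$.

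The rule that attains the exponent 4 rejects $H_i$ with probability roughly $\min\{1,e^{\lambda(T(X_i)-2\lambda)}\}$.

### 3.3 Multiple tests on normal means and Gamma scales

When the shift has a known size, $s(\alpha,p)$ can be bounded explicitly. Let $P_0$ have any density $F$ on $\mathbb R^k$, and let $K$ be translation by a vector $\boldsymbol e$. For integers $J\ge1$, define

$$
U(J)=\int\min_{0\le j\le J}Q_\alpha^{\,j}F(z+j\boldsymbol e)\,dz .
$$

**Proposition 3.1.** *If $a+\alpha<1$, then*

$$
s(\alpha,p)\ge(1-a-\alpha)\,Q_\alpha^{-J}\Big[1-\frac{U(J)}{1-p}\Big].
$$

*If in addition $U(J)\ge1-p$, then $s(\alpha,p)\le Q_\alpha^{-J-1}$.*

Thus the worst case is governed by the distribution that a unit would have if it received the effect $J$ times.

**Corollary 3.1.** *In (3.1), let $f$ be the standard normal density, $\xi\equiv1$ and $\mu=\delta\sqrt k$.*

*(a) If $a,\alpha,p$ are fixed, $a+\alpha<1$ and $\mu\to0$, then with $\lambda=(\ln Q_\alpha)/\mu$,*

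$$
\ln N_\dagger=2\lambda^2+2\Phi^{-1}(p)\lambda+o(\lambda).
$$

*(b) Let $N\to\infty$ with $a=N^{-\beta}$ and $\mu^2=2r\ln N$. Here $\alpha$, $r>0$ and $\beta\in(0,1)$ are fixed, and $1/\beta$ is not an integer. The infimum over all dependences of the left side of (1.1) tends to 1 if $r>\beta/\lfloor1/\beta\rfloor$, and to 0 if $r<\beta/\lfloor1/\beta\rfloor$.*

Under independence, $p$ affects $N_*$ only through a constant factor. In (a) it enters the exponent. Part (b) uses the sparse calibration of Donoho and Jin (2004), for which the boundary of (1.1) under independence is $(1-\sqrt{1-\beta})^2$. The worst-case boundary jumps at $\beta=1/2,1/3,\dots$, and the ratio of the two boundaries tends to 4 as $\beta\to0$.

Proposition 3.1 also covers $k$ of order $\delta^{-1}$, a range that Chi (2008) left aside.

**Corollary 3.2.** *In (3.1), let Assumptions 1 and 2 hold with $\xi\equiv1$ and $f$ log-concave. Suppose $D(t)=E\ln[f(Z)/f(Z+t)]$ is finite for all $t>0$. Let $\delta\downarrow0$ and $k\delta\to\kappa\in(0,\infty)$. If $\kappa D(t)=t\ln Q_\alpha$ has a root $t_0>0$, then*

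$$
\ln N_\dagger\sim (t_0/\delta)\ln Q_\alpha .
$$

For Gamma observations with shape $c$ whose scale is multiplied by $e^\delta$ under a false null, $D(t)=c(e^t-1-t)$, and the root always exists.

### 3.4 Adaptation to the dependence

The minimax rule is wasteful when the noise happens to be independent. The next procedure avoids this loss in the exponent.

In model (2.1), fix a real statistic $T$ and $\gamma\in(0,1)$. Draw new i.i.d. Bernoulli$(a)$ labels $\eta_i'$. Let $Y_i=X_i$ if $\eta_i'=0$, and otherwise draw $Y_i\sim K(X_i,\cdot)$, independently over $i$. For $-\infty<t\le\infty$, put

$$
\mathcal R(t)=\{i:T(Y_i)\ge t\},\qquad R(t)=|\mathcal R(t)|,\qquad R_0'(t)=\#\{i\in\mathcal R(t):\eta_i'=0\}.
$$

Reject the nulls in the largest $\mathcal R(t)$ such that

$$
R_0'(t)+\sqrt{2R(t)\ln(N/\gamma)}\le\alpha R(t). \tag{3.3}
$$

**Theorem 3.4.** *(a) For any $K$ and $T$, and every $\boldsymbol z\in\Omega^N$, this procedure satisfies*

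$$\mathbb P(R_0>\alpha R\mid\boldsymbol Z=\boldsymbol z)\le\gamma.$$

*(b) Under Assumptions 1–3, let $T$ be the standardized score, let $\gamma\ge1/N$, and fix $c>0$. If $N\ge N_*^{\theta+2c}$, then*

$$
\mathbb P\big(R\ge N\,N_*^{-\theta-c}\big)\to1 .
$$

*This holds with $\theta=4$ uniformly over all dependences, and with $\theta=1$ under independence.*

Part (a) assumes nothing about the noise distribution. It relies instead on knowledge of $a$ and $K$. Some reliance on the presence of false nulls is unavoidable.

**Proposition 3.2.** *Let Assumptions 1–3 hold. Suppose a procedure has $\mathbb P(R>0)\le\alpha$ under every dependence when all nulls are true. Then there is a dependence under which, in model (3.1), it has $\mathbb P(R>0)\le\alpha+o(1)$. The $o(1)$ term depends neither on $N$ nor on the procedure.*

This applies to every procedure that controls the false discovery rate at level $\alpha$ for all dependences and all configurations of true nulls, including that of Benjamini and Yekutieli (2001). For $p>\alpha$ and sufficiently small effects, no data volume lets such a procedure guarantee a discovery with probability $p$.

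## 4 Summary and remarks

In model (2.1), the quantity $s(\alpha,p)$ governs both the minimum data volume and the guaranteed power under arbitrary dependence. Under Assumptions 1–3, it equals its counterpart for independent noise raised to the power $4+o(1)$. In that setting the dependence need not be known, and protection against it leaves the exponent under independence unchanged.

The lower bounds use the full class of dependences. The distributions constructed for them are not jointly Gaussian, and their dependence across units persists through the $k$ replications. The upper bounds hold for any smaller class, but we do not claim that they are sharp there. This applies in particular when the $k$ replications are independent as $N$-vectors.

The procedures require $a$ and $K$, and they use the independence of the labels from the noise. Proposition 3.2 shows that one cannot also insist on validity when all nulls are true. How much partial knowledge of $a$ and $K$ would suffice is not determined here.

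## References

Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43, 2055–2085.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29, 1165–1188.

Chi, Z. (2008). Data volume and power of multiple tests with small sample size per null. arXiv:0810.4071.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 962–994.

Efron, B. (2007). Correlation and large-scale simultaneous significance testing. *J. Amer. Statist. Assoc.* 102, 93–103.

Geng, Q., Ding, W., Guo, R. and Kumar, S. (2020). Tight analysis of privacy and utility tradeoff in approximate differential privacy. *Proc. AISTATS*.

Hall, P. and Jin, J. (2008). Properties of higher criticism under strong dependence. *Ann. Statist.* 36, 381–402.

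Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Ann. Statist.* 38, 1686–1732.

Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. *Proc. STOC*.

Heller, R. and Rosset, S. (2021). Optimal control of false discovery criteria in the two-group model. *J. R. Stat. Soc. B* 83, 133–155.

Huber, P. J. and Strassen, V. (1973). Minimax tests and the Neyman–Pearson lemma for capacities. *Ann. Statist.* 1, 251–263.

Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812.

Puccetti, G. and Rüschendorf, L. (2014). Asymptotic equivalence of conservative value-at-risk- and expected shortfall-based capital charges. *J. Risk* 16(3), 3–22.

Rabinovich, M., Jordan, M. I. and Wainwright, M. J. (2020). Lower bounds in multiple testing: a framework based on derandomized proxies. arXiv:2005.03725.

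Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8, 171–176.

Sun, L. and Stephens, M. (2018). Solving the empirical Bayes normal means problem with correlated noise. arXiv:1812.07488.

Sun, W. and Cai, T. T. (2009). Large-scale multiple testing under dependence. *J. R. Stat. Soc. B* 71, 393–424.

Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. *J. R. Stat. Soc. B* 84, 822–852.

Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S. and Weinberger, M. J. (2005). Universal discrete denoising: known channel. *IEEE Trans. Inform. Theory* 51, 5–28.

## Appendix: technical details

We write $\nu w=\int w\,d\nu$, and $Q=Q_\alpha$ when the level is clear.

### A.1 Proof of the equivalence of (2.3) and (2.4)

Regard the functions $0\le h\le1$ as a subset of $L^\infty(P_0+P_a)$, and $\mathcal P_p$ as a set of densities in $L^\infty(P_0)$. Both sets are convex and weak-* compact. The bilinear form $\nu w_{\alpha,h}$ is well defined and separately weak-* continuous, because $\nu K\le P_a/(1-p)$ and $w_{\alpha,h}$ is bounded.

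By Sion's (1958) theorem, a separately continuous bilinear form on a product of two compact convex sets has equal max–min and min–max, and both are attained. For fixed $\nu$,

$$
\nu w_{\alpha,h}=\alpha a\int h\,d(\nu K-Q\nu)=E_\nu\big[h(X_1)(\alpha-\pi_\nu(X_1))\big].
$$

Maximizing over $h$ gives (2.4). $\square$

### A.2 Proofs for general multiple tests

**Lemma A.1.** *Let $w$ be bounded and measurable, and put $\underline w=\min_{\nu\in\mathcal P_p}\nu w$. Under any dependence, every event $G$ with $\mathbb P(G)\ge1-p$ satisfies $E[\sum_iw(Z_i)\mid G]\ge N\underline w$. Consequently, $\mathbb P(\sum_iw(Z_i)\ge N\underline w)\ge p$.*

*Proof.* The measure $\nu=N^{-1}\sum_i\mathbb P(Z_i\in\cdot\mid G)$ belongs to $\mathcal P_p$, which gives the first claim. That claim rules out probability $1-p$ or more for the event $\{\sum_iw(Z_i)<N\underline w\}$. $\square$

Let $d_i$ indicate rejection of $H_i$, and put $\zeta_i(\alpha)=d_i(\alpha-1+\eta_i)$. Then $S_\alpha=\sum_i\zeta_i(\alpha)$ and $\zeta_i(\alpha)^2\le d_i$. Since $e^v\le1+v+v^2$ for $|v|\le1$,

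$$
e^{-\epsilon\zeta_i(\alpha)}\le1-\epsilon\zeta_i(\alpha-\epsilon),\qquad
e^{\epsilon\zeta_i(\alpha)}\le1+\epsilon\zeta_i(\alpha+\epsilon). \tag{A.1}
$$

For the procedure $d_h$, the $\zeta_i$ are independent given $\boldsymbol Z$. Hence, with $w=w_{\alpha-\epsilon,h}$,

$$
E[e^{-\epsilon S_\alpha}\mid\boldsymbol Z]\le\prod_i\big(1-\epsilon w(Z_i)\big)\le\exp\Big\{-\epsilon\sum_iw(Z_i)\Big\}. \tag{A.2}
$$

*Proof of Theorem 3.1.* (a) Let $h$ attain $s(\alpha-\epsilon,p)$ in (2.3). By Lemma A.1, $\sum_iw(Z_i)\ge Ns(\alpha-\epsilon,p)$ with probability at least $p$. By (A.2) and Markov's inequality, $S_\alpha<\sum_iw(Z_i)-y$ with probability at most $e^{-\epsilon y}$.

(b) Let $\nu$ attain $s(\alpha+\epsilon,p)$ in (2.4), and put $\nu'=[P_0-(1-p)\nu]/p$, which is a probability measure. With probability $1-p$ draw all the $Z_i$ i.i.d. from $\nu$, and otherwise draw them i.i.d. from $\nu'$. Each $Z_i$ then follows $P_0$.

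Condition on the first case. Given $\boldsymbol X$ and the randomization used by the procedure, the $\eta_i$ are independent, and $\eta_i=0$ with probability $\pi_\nu(X_i)$. The $X_i$ are i.i.d. By (A.1),

$$
E_\nu e^{\epsilon S_\alpha}\le E_\nu\prod_i\big[1+\epsilon(\alpha+\epsilon-\pi_\nu(X_i))_+\big]\le e^{\epsilon Ns(\alpha+\epsilon,p)}.
$$

Apply Markov's inequality and add the probability $p$ of the second case. $\square$

*Proof of Theorem 3.2.* Let $\mathcal E$ be the event in (1.1).

(a) Suppose $G=\mathcal E^c$ has probability greater than $1-p$, and use $d_h$ from Theorem 3.1(a). The event $G$ is determined by $\boldsymbol X$, and on it every posterior null probability exceeds $\alpha$. Hence $E[S_\alpha\mid G]\le0$. By Lemma A.1, Jensen's inequality and (A.2),

$$
e^{\epsilon Ns(\alpha-\epsilon,p)}\le E\Big[\exp\Big\{\epsilon\sum_iw(Z_i)-\epsilon S_\alpha\Big\}\,\Big|\,G\Big]\le\frac1{\mathbb P(G)}<\frac1{1-p}.
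$$

This contradicts the condition on $N$.

(b) Let $\nu$ attain $s(\alpha+2\epsilon,p)$, and define $\nu'$ as above. On an event $G$ of probability $1-p$, let the $Z_i$ be i.i.d. from $\nu$. On $G^c$, let $Z_1=\dots=Z_N\sim\nu'$. Let $B$ be the event that the $X_i$ are distinct and $\pi_\nu(X_i)>\alpha+\epsilon$ for all $i$.

On $G$ the $X_i$ are almost surely distinct, because their common distribution has no atoms. So (2.4) and Markov's inequality give

$$
\mathbb P(G\setminus B)\le Ns(\alpha+2\epsilon,p)/\epsilon .
$$

On $B\setminus G$ at most one null is true, so $\mathbb P(B\setminus G)\le pNa^{N-1}$.

On $\mathcal E\cap B$, some $i$ satisfies

$$
\alpha\ge\mathbb P(\eta_i=0\mid\boldsymbol X)\ge\mathbb P(G\mid\boldsymbol X)(\alpha+\epsilon).
$$

Hence $\mathbb P(G^c\mid\boldsymbol X)\ge\epsilon$ there, and $\mathbb P(\mathcal E\cap B)\le\mathbb P(B\setminus G)/\epsilon$. The result follows from

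$$
\mathbb P(\mathcal E)\le\mathbb P(G^c)+\mathbb P(G\setminus B)+\mathbb P(\mathcal E\cap B).\qquad\square
$$

### A.3 Proofs for small shifts

Write $z^y=z+y(kI)^{-1/2}(1,\dots,1)$, so that $K$ sends $z$ to $z^{\mu\xi}$. We have $\mu\to0$, $\lambda\to\infty$ and, unless $f$ is normal, $\lambda^2=o(k)$. Under $P_0$, the score $T$ has mean 0 and variance 1.

The moderate deviation principle for i.i.d. sums with a finite exponential moment (Dembo and Zeitouni 1998, Theorem 3.7.1) gives, for each fixed $c>0$,

$$
\ln P_0\big(\pm T\ge(c+o(1))\lambda\big)\sim-c^2\lambda^2/2. \tag{A.3}
$$

Given $\tau\in(0,1]$, use dominated convergence to choose $r'\in(0,r]$ with $E\sup_{|t|\le r'}|\psi'(Z+t)-\psi'(Z)|\le\tau I/3$. Let

$$
A_\tau=\Big\{z:\ \Big|\frac1{k}\sum_j\psi'(z_j+t)-I\Big|\le\tau I\ \text{ for all }|t|\le r'\Big\}.
$$

Apply Chernoff's bound to the averages of $\psi'(z_j)$ and of $\sup_{|t|\le r'}|\psi'(z_j+t)-\psi'(z_j)|$. It shows that $P_0(A_\tau^c)$ is exponentially small in $k$. Hence

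$$
\lambda^{-2}\ln P_0(A_\tau^c)\to-\infty. \tag{A.4}
$$

Eventually, for all $z\in A_\tau$ and $|y|\le3\lambda$,

$$
|T(z^y)-T(z)-y|\le\tau|y|, \tag{A.5}
$$

$$
\ln\frac{F(z)}{F(z^y)}=\int_0^yT(z^v)\,dv\le yT(z)+(1+\tau)\frac{y^2}2. \tag{A.6}
$$

If $f$ is normal, (A.3)–(A.6) hold directly with $A_\tau=\mathbb R^k$ and no restriction on $k\delta$.

We first bound $s$ from below, in a form that is used again in Section A.5. Put $Lh=(1-a)h+aKh$.

**Lemma A.2.** *Given $c>0$, there is a fixed $\alpha_1\in(0,\alpha)$ with the following property. For each $\theta\in\{1,4\}$ there is a distribution function $\Lambda$, depending on $(k,\delta)$, such that for both $g=\Lambda(T)$ and $g=L[\Lambda(T)]$, eventually*

$$
\min_{\nu\in\mathcal P_p}\nu w_{\alpha_1,g}\ge e^{-(\theta+c)\lambda^2/2}.
$$

*Here $p=0$ when $\theta=1$, and $p\in(0,1)$ is arbitrary and fixed when $\theta=4$.*

*Proof.* For small $\epsilon>0$, put $x_1=(1+\epsilon)x_*$ and $\lambda_1=x_1/\mu$. Since $M$ is convex and $M(0)=1<Q=M(x_*)$, we have $M(x_1)>Q$. Choose $\tau$ and $\alpha_1<\alpha$ so that $e^{-4\tau x_1}M(x_1)>Q_{\alpha_1}$.

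For $u$ to be chosen, let

$$
\Lambda(t)=\min\{1,e^{\lambda_1(t-u)}\},\qquad h=\Lambda(T),\qquad B_u=A_\tau\cap\{T\le u-1\}.
$$

By (A.5), eventually, for $z\in B_u$ and $|v|\le2$,

$$
e^{x_1v-2\tau x_1}\le h(z^{\mu v})/h(z)\le e^{x_1v+2\tau x_1}.
$$

Average this over the shifts that occur in $g$ and $Kg$. For either choice of $g$, we obtain $Kg\ge e^{-4\tau x_1}M(x_1)\,g$ on $B_u$. Also $g\ge(1-a)h$. Therefore, for a constant $c_1>0$,

$$
w_{\alpha_1,g}\ge c_1h\,\mathbf 1_{B_u}-\mathbf 1_{B_u^c}. \tag{A.7}
$$

For $\theta=4$, take $u=2(1+\epsilon)\lambda_1$. By Chebyshev's inequality and (A.4), there is a constant $C$ such that eventually $\nu(B_u\cap\{T\ge-C\})\ge1/2$ for all $\nu\in\mathcal P_p$. So (A.7) gives

$$
\nu w_{\alpha_1,g}\ge\frac{c_1}2e^{-\lambda_1(u+C)}-\frac{P_0(B_u^c)}{1-p}.
$$

By (A.3) and (A.4), $\ln P_0(B_u^c)\sim-u^2/2=-(1+\epsilon)\lambda_1u$. The second term is thus negligible, and the first has logarithm asymptotic to $-2(1+\epsilon)^3\lambda^2$.

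For $\theta=1$, take $u=(1+\epsilon)\lambda_1$. Then

$$
P_0w_{\alpha_1,g}\ge c_1e^{-\epsilon\lambda_1^2}P_0(B_u\cap\{T\ge\lambda_1\})-P_0(B_u^c).
$$

The logarithms of the two terms are asymptotic to $-(1+2\epsilon)\lambda_1^2/2$ and $-(1+\epsilon)^2\lambda_1^2/2$. The second term is again negligible. Choosing $\epsilon$ small in terms of $c$ completes the proof. $\square$

*Proof of Theorem 3.3.* Since $s(\alpha,p)\ge s(\alpha_1,p)$, Lemma A.2 gives the lower bounds in (3.2). For the upper bounds, fix $\epsilon\in(0,1/2)$ and put $x_0=(1-\epsilon)x_*$ and $\lambda_0=x_0/\mu$. Then $\max_{|x|\le x_0}M(x)<Q$.

*Upper bound for $s(\alpha,0)$.* Let $z\in A_1$ with $|T(z)|\le\lambda_0$, and let $|v|\le1$. By (A.5) and the identity in (A.6), eventually

$$
\frac{dP_a}{dP_0}(z^{\mu v})=E\exp\Big\{\int_{\mu(v-\xi)}^{\mu v}T(z^y)\,dy\Big\}\le e^{4\mu^2}M(\mu T(z))<Q .
$$

A draw from $P_a$ has the form $z^{\mu v}$ with $z\sim P_0$ and $|v|\le1$. Hence

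$$
s(\alpha,0)\le P_a(dP_a/dP_0>Q)\le P_0(A_1^c)+P_0(|T|>\lambda_0).
$$

Apply (A.3) and (A.4), and let $\epsilon\to0$.

*Upper bound for $s(\alpha,p)$.* Let $W$ be the sum of a random number of independent copies of $\xi$, the number being $j\ge0$ with probability $(1-1/Q)Q^{-j}$. The distribution of $W$ does not depend on $(k,\delta)$. Since $M(\pm x_0)<Q$, we have $Ee^{x_0|W|}<\infty$.

Choose $C$ with $C^{-2}<p$. Let $B=A_\epsilon\cap\{|T|\le C\}$, and let $P_B$ be the restriction of $P_0$ to $B$, not normalized. The measure

$$
\nu_\infty=(1-1/Q)\sum_{j\ge0}Q^{-j}P_BK^j
$$

is obtained from $P_B$ by the random shift $z\mapsto z^{\mu W}$. It satisfies $\nu_\infty K\le Q\nu_\infty$.

Let $\nu_0\le\nu_\infty$ be the part that comes from $\mu|W|\le u$, where $u=2(1-2\epsilon)\lambda_0$. Then $\nu_0K\le Q\nu_0+Q(\nu_\infty-\nu_0)$, so

$$
\|(\nu_0K-Q\nu_0)_+\|\le Q\,\mathbb P(\mu|W|>u)=O(e^{-\lambda_0u}). \tag{A.8}
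$$

By (A.6), at every point $x$,

$$
\begin{aligned}
\frac{d\nu_0}{dP_0}(x)&=E\Big[\mathbf 1_B(x^{-\mu W})\frac{F(x^{-\mu W})}{F(x)};\ \mu|W|\le u\Big]\\
&\le E\Big[\exp\big\{C\mu|W|+(1+\epsilon)\mu^2W^2/2\big\};\ \mu|W|\le u\Big].
\end{aligned}
$$

On $\{\mu|W|\le u\}$, the exponent is at most $[C\mu+(1+\epsilon)(1-2\epsilon)x_0]\,|W|$, which is eventually at most $x_0|W|$. By dominated convergence the last expectation tends to 1.

Also $\|\nu_0\|\ge1-C^{-2}-o(1)$. Hence $\nu_0/\|\nu_0\|\in\mathcal P_p$ eventually. By (2.4) and (A.8),

$$
s(\alpha,p)=O\big(\exp\{-2(1-2\epsilon)(1-\epsilon)^2\lambda^2\}\big).
$$

Letting $\epsilon\to0$ proves (3.2) for every fixed $\alpha<1-a$ and $p\in(0,1)$.

*Volume and power.* The function $\max\{M(x),M(-x)\}$ is convex and unbounded on $[0,\infty)$, and equals 1 at 0. It is therefore strictly increasing wherever it exceeds 1, so $x_*$ is continuous in $\alpha$. In each bound below we may thus apply (3.2) with $\epsilon$ fixed and then let $\epsilon\to0$.

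Under independence, let $q=\mathbb P(\pi_{P_0}(X_1)\le\alpha)$. By (2.4),

$$s(\alpha,0)\le q\le s(\alpha+\epsilon,0)/\epsilon.$$

Since $N_*=\lceil\ln(1-p)/\ln(1-q)\rceil$ and $(1-\alpha)q\le a\cdot\mathrm{power}_*\le q$, the claims about $N_*$ and $\mathrm{power}_*$ follow.

Next choose $p_1>0$ so small that $p_1(1+\epsilon^{-1}\sup_NNa^{N-1})\le p/2$. Theorem 3.2, with $p_1$ in place of $p$ in part (b), gives

$$
\frac{\epsilon p}{2s(\alpha+2\epsilon,p_1)}\le N_\dagger\le1+\frac{1}{\epsilon\,s(\alpha-\epsilon,p)}\ln\frac1{1-p}. \tag{A.9}
$$

Thus $\ln N_\dagger\sim2\lambda^2$.

Finally, fix $p_2\in(p,1)$ and use Theorem 3.1 with $y=\sqrt N$. If $S_\alpha>0$, then $R_0\le\alpha R$ and $R_a\ge S_\alpha$. Conversely, if $R_0\le\alpha R$, then $S_{\alpha+\epsilon}\ge\epsilon R_a$. Part (a) with $p_2$, and part (b) with $p_1$ at level $\alpha+\epsilon$, yield

$$
s(\alpha-\epsilon,p_2)\le\mathrm{power}_\dagger\le\frac{s(\alpha+2\epsilon,p_1)}{\epsilon a}.
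$$

Thus $\ln\mathrm{power}_\dagger\sim-2\lambda^2$. $\square$

### A.4 Proofs for normal means and Gamma scales

*Proof of Proposition 3.1.* Let $m(z)=\min_{0\le j\le J}Q^jF(z+j\boldsymbol e)$, and let $j(z)$ be the smallest minimizing index. Define

$$
\tilde h(z)=\sum_{l=1}^JQ^{l-1}\mathbf 1\{j(z-l\boldsymbol e)\ge l\},\qquad
\chi(z)=\sum_{l=0}^JQ^l\,\mathbf 1\{j(z-l\boldsymbol e)=l\}.
$$

Comparing terms gives $\tilde h(z+\boldsymbol e)-Q\tilde h(z)=1-\chi(z)$, and a change of variables gives $P_0\chi=U(J)$.

The function $h=(Q-1)Q^{-J}\tilde h$ takes values in $[0,1]$. Since $\alpha a(Q-1)=1-a-\alpha$,

$$
w_{\alpha,h}=(1-a-\alpha)Q^{-J}(1-\chi).
$$

Every $\nu\in\mathcal P_p$ has $\nu\chi\le U(J)/(1-p)$, which proves the lower bound.

For the upper bound, let $g(z)=\max_{0\le j\le J}Q^{-j}m(z-j\boldsymbol e)$. Then $m\le g\le F$, and

$$
g(z-\boldsymbol e)\le Qg(z)+Q^{-J}m\big(z-(J+1)\boldsymbol e\big).
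$$

Since $\int g\ge\int m=U(J)\ge1-p$, the measure $\nu$ with density $g/\int g$ lies in $\mathcal P_p$. It satisfies $\|(\nu K-Q\nu)_+\|\le Q^{-J}$. Now use (2.4) and $\alpha a\le1/Q$. $\square$

If $f$ is log-concave, then $j\mapsto j\ln Q+\ln F(z+j\boldsymbol e)$ is concave, so its minimum is at $j=0$ or $j=J$. With $b=\ln Q$, $\boldsymbol e=(\delta,\dots,\delta)$ and $Z_{11},\dots,Z_{1k}$ i.i.d. from $f$,

$$
U(J)=E\min\Big\{1,\ \exp\Big[Jb-\sum_{j=1}^k\ln\frac{f(Z_{1j})}{f(Z_{1j}+J\delta)}\Big]\Big\}. \tag{A.10}
$$

*Proof of Corollary 3.1.* Put $y=b/\mu-J\mu/2$. For normal $f$, (A.10) equals $\Phi(y)+Q^J[1-\Phi(y+J\mu)]$. We have $Q^J\Phi'(y+J\mu)=\Phi'(y)$ and $y+J\mu\ge b/\mu$. Mills' inequality therefore gives

$$
0\le U(J)-\Phi(b/\mu-J\mu/2)\le\mu/b. \tag{A.11}
$$

(a) Use Theorem 3.2 with $\epsilon=\mu^2$. For fixed $v$, let $J=\lceil2b/\mu^2+2v/\mu\rceil$. Replacing $\alpha$ by $\alpha-\epsilon$ or $\alpha+2\epsilon$ changes $b$ by $O(\mu^2)$. At either of these levels,

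$$
U(J)\to1-\Phi(v),\qquad \ln Q^J=2\lambda^2+2v\lambda+O(1).
$$

If $v>\Phi^{-1}(p)$, Proposition 3.1 and Theorem 3.2(a) give

$$\ln N_\dagger\le2\lambda^2+2v\lambda+O(\ln\lambda).$$

If $v<\Phi^{-1}(p)$, choose $p_1\in(\Phi(v),p)$. Apply Theorem 3.2(b) with $p_1$ and $N=N_\dagger$. Since $N_\dagger\ge N_*$ and $\ln N_*\sim\lambda^2/2$, we have $N_\dagger a^{N_\dagger-1}/\epsilon\to0$. Thus

$$N_\dagger\, s(\alpha+2\epsilon,p_1)\ge\epsilon(p-p_1-o(1)).$$

Proposition 3.1 now gives $\ln N_\dagger\ge2\lambda^2+2v\lambda-O(\ln\lambda)$. Let $v\to\Phi^{-1}(p)$ from both sides.

(b) Fix $\epsilon$ and take $J=\lfloor1/\beta\rfloor$, so that $J\beta<1<(J+1)\beta$. At any fixed level, $Q$ is of order $N^\beta$, and

$$
b/\mu-J\mu/2=(\beta-Jr+o(1))(\ln N)/\mu,\qquad \mu/b\to0 .
$$

If $r>\beta/J$, then $U(J)\to0$ by (A.11). So $Ns(\alpha-\epsilon,p)\to\infty$ for every $p<1$, and Theorem 3.2(a) applies.

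If $r<\beta/J$, then $U(J)\to1$. So $Ns(\alpha+2\epsilon,p)\to0$ for every $p>0$. Since also $Na^{N-1}\to0$, Theorem 3.2(b) applies. $\square$

*Proof of Corollary 3.2.* Here $\psi$ is nondecreasing and not constant, and $f>0$. Hence

$$D(t)/t=E\int_0^1\psi(Z+vt)\,dv$$

is continuous and strictly increasing for $t>0$. So $t_0$ is unique, and it persists and varies continuously under small changes of $\alpha$.

Fix $t>0$ and let $J=\lceil t/\delta\rceil$. The averages $k^{-1}\sum_j\ln[f(Z_{1j})/f(Z_{1j}+\cdot)]$ are convex functions, so their convergence to $D$ is locally uniform on $(0,\infty)$. The exponent in (A.10), divided by $k$, therefore tends in probability to $tb/\kappa-D(t)$.

It follows that $U(J)\to1$ for $t<t_0$ and $U(J)\to0$ for $t>t_0$. By Proposition 3.1, $\ln s(\alpha,p)\sim-t_0b/\delta$ for every $p\in(0,1)$. The bounds (A.9) rest only on Theorem 3.2, and they give the result. $\square$

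### A.5 Proofs for adaptation to the dependence

*Proof of Theorem 3.4.* (a) Given $\boldsymbol Z=\boldsymbol z$ and both sets of labels, the $Y_i$ are independent, with $Y_i\sim K^{\eta_i+\eta_i'}(z_i,\cdot)$. This distribution depends on the labels only through their sum. Hence, given $\boldsymbol Y$ and all the sums $\eta_i+\eta_i'$, the differences $\eta_i'-\eta_i$ are independent, symmetric and bounded by 1.

Under this conditioning the sets $\mathcal R(t)$ are fixed, and at most $N$ distinct ones are nonempty. The number of true nulls in $\mathcal R(t)$ is

$$
R_0'(t)+\sum_{i\in\mathcal R(t)}(\eta_i'-\eta_i).
$$

By Hoeffding's inequality, the sum exceeds $\sqrt{2R(t)\ln(N/\gamma)}$ with probability at most $\gamma/N$. A union bound and (3.3) complete the proof.

(b) Apply Lemma A.2 with $c/2$ in place of $c$. Put

$$m=Ne^{-(\theta+c/2)\lambda^2/2},\qquad \epsilon=(\alpha-\alpha_1)/2,\qquad \alpha_2=\alpha_1+\epsilon .$$

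Eventually $m/2\ge NN_*^{-\theta-c}\ge N^{c/(\theta+2c)}$. Since $\gamma\ge1/N$, it follows that $m/\ln(N/\gamma)\to\infty$.

Let $g_t=L\mathbf 1\{T\ge t\}$. For fixed $t$, rejecting $\mathcal R(t)$ is the procedure $d_{g_t}$. By the symmetry in (a), given $\boldsymbol Z$, the variable

$$S'(t)=\alpha_2R(t)-R_0'(t)$$

has the same distribution as the surplus $S_{\alpha_2}$ of that procedure. Moreover, $g=L[\Lambda(T)]=\int g_t\,d\Lambda(t)$, and $w_{\alpha_1,g}$ is linear in $g$.

Let $\theta=4$ and fix any $p<1$. By Lemmas A.1 and A.2, eventually $\sum_iw_{\alpha_1,g}(Z_i)\ge m$ with probability at least $p$, under every dependence. For each such value of $\boldsymbol Z$, some $t$ satisfies $\sum_iw_{\alpha_1,g_t}(Z_i)\ge m$. By (A.2), this $t$ has $S'(t)\ge m/2$ with conditional probability at least $1-e^{-\epsilon m/2}$.

Let $\theta=1$ with independent noise. Some nonrandom $t$ satisfies $NP_0w_{\alpha_1,g_t}\ge m$. Taking the expectation of the product in (A.2) again gives $\mathbb P(S'(t)\ge m/2)\ge1-e^{-\epsilon m/2}$.

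In both cases, $S'(t)\ge m/2$ implies $R(t)\ge m/2$ and $R_0'(t)\le\alpha_2R(t)$. Eventually $m/2\ge2\epsilon^{-2}\ln(N/\gamma)$, so this $t$ satisfies (3.3). Therefore $R\ge m/2$. For $\theta=4$, let $p\to1$. $\square$

*Proof of Proposition 3.2.* Fix $C>1$, and let $B=A_1\cap\{|T|\le C\}$ and $\nu=P_0(\cdot\mid B)$. By (A.6), the distribution $\bar\nu=(1-a)\nu+a\nu K$ satisfies $q\bar\nu\le P_0$, where $q=P_0(B)e^{-C\mu-\mu^2}$.

Consider the dependence that draws all the noise i.i.d. from $\bar\nu$ with probability $q$, and otherwise i.i.d. from $(P_0-q\bar\nu)/(1-q)$. Apply the hypothesis to it with all nulls true. This shows that the procedure has $\mathbb P(R>0)\le\alpha/q$ on data that are i.i.d. from $\bar\nu$.

Now consider the dependence that draws all the noise i.i.d. from $\nu$ with probability $P_0(B)$, and otherwise i.i.d. from $P_0(\cdot\mid B^c)$. In the first case, model (3.1) produces data that are i.i.d. from $\bar\nu$. Hence

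$$
\mathbb P(R>0)\le\frac{\alpha P_0(B)}{q}+P_0(B^c)\le\alpha+C^{-2}+o(1),
$$

uniformly in $N$ and in the procedure. Since $C$ is arbitrary, the result follows. $\square$
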